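# Contextual Bandits with Large Action Spaces: What Each Oracle Call Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose contextual bandit algorithms for large action spaces reach the reward model through a regression oracle and the actions through a linear optimization oracle. Their latency is governed by the number of optimization calls made in a round. We determine the optimal regret exponent of such algorithms for every dimension $d\ge2$ and every cap $q$ on the calls per round. It equals $1-\frac1{d-q+2}$ for $q<d$, $\frac35$ for $q=d$, and $\frac12$ for $q>d$. We then consider a fixed action set that can be preprocessed. With $d/2$ calls per round and $2^d$ preprocessing calls, regret $T^{2/3}/\mathrm{poly}(d)$ is unavoidable for horizons up to $2^d$. In this range the one-call SpannerGreedy algorithm of Zhu, Foster, Langford and Mineiro is therefore optimal up to a $\mathrm{poly}(d)$ factor. We also find the thresholds, in calls and in preprocessing, at which a fixed action set admits square-root regret.

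## 1 Introduction

We study how much search a contextual bandit algorithm must do before it acts. In each round the learner sees a context $x$ and picks an action $a$ with mean reward $\langle\phi(x,a),g^\star(x)\rangle$. Here $\phi$ is a $d$-dimensional embedding and $g^\star$ belongs to an arbitrary class $\mathcal G$. When there are millions of actions, the expensive step is maximizing a linear function over them, and a deadline on each decision caps how often this can be done.

Zhu et al. (2022) gave the first efficient algorithms for this problem. Let $T$ be the horizon and $R$ the regret of an online regression oracle for $\mathcal G$.

- **SpannerIGW** has regret $O(d\sqrt{TR})$ and makes $\widetilde O(d^3)$ optimization calls per round.
- **SpannerGreedy** has regret $O(d^{2/3}T^{2/3}R^{1/3})$. It makes $O(d^2\log d)$ calls per round in general, and a single call if the embedding does not depend on the context.

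The difference matters in practice. They report CPU inference times of 25 ms and 2 ms for the two methods, and their largest experiment uses SpannerGreedy. Can an algorithm have the regret of the first and the latency of the second?

**Contributions.** We show that it cannot, and we determine the tradeoff. For context-dependent embeddings, with $d$ and $R$ fixed, the minimax regret is as follows up to logarithmic factors.

| Calls per round | $q<d$ | $d-2$ | $d-1$ | $d$ | $d+1$ or more |
|---|---|---|---|---|---|
| Regret | $T^{1-1/(d-q+2)}$ | $T^{3/4}$ | $T^{2/3}$ | $T^{3/5}$ | $T^{1/2}$ |

Each of the first $d+1$ calls changes the exponent. The formula for $q<d$ would suggest that $d$ calls give $\sqrt T$, but exactly $d+1$ are needed. Our bounds also match in their dependence on $R$.

For context-independent embeddings, we prove that SpannerGreedy is optimal up to a $\mathrm{poly}(d)$ factor for $T\le 2^d$. This holds even against algorithms with $d/2$ calls per round and $2^d$ preprocessing calls. For fixed $d$ and a preprocessing budget $T^\nu$ with $\nu\ge1$, regret $T^{1/2+o(1)}$ is attainable if and only if $q\ge d$ or $\nu\ge(d-1)/4$.

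The lower bounds apply to all randomized algorithms that use the two oracles as black boxes, with no limit on time or memory. They hold with noiseless rewards and oblivious contexts.

**Our techniques.** We place most actions in a hidden hyperplane on which the regression oracle's prediction is correct, and put the optimal action slightly off it. Each call reveals one dimension of the hyperplane. With $d$ calls the learner can find the optimal action, but then has no call left to check whether playing it is safe. Decoy contexts exploit this and give the exponent $3/5$. The matching algorithm makes random orthogonal probes and applies inverse gap weighting to the answers.

### 1.1 Organization

Section 2 defines the model. Section 3 proves the lower bound for $q<d$ as a warm-up. Section 4 treats $q=d$ and gives the matching algorithm for all $q$. Section 5 concerns fixed action sets. Sections 6 and 7 discuss related work and open questions. Full proofs are in the appendix.

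## 2 Problem Setting

We use the model of Zhu et al. (2022) and identify each action with its embedding. A context $x$ thus has a compact action set $\mathcal A(x)$, which spans $\mathbb R^d$ and lies in the Euclidean unit ball. Functions in $\mathcal G$ also take values in the unit ball.

In round $t$ the learner sees $x_t$, plays $a_t\in\mathcal A(x_t)$, and receives $r_t\in[-1,1]$ with conditional mean $\langle a_t,g^\star(x_t)\rangle$, where $g^\star\in\mathcal G$. Contexts may be chosen adaptively. The regret is
$$\mathbf{Reg}=\mathbb E\sum_{t=1}^T\rho_t,\qquad \rho_t=\max_{a\in\mathcal A(x_t)}\langle a-a_t,g^\star(x_t)\rangle .$$

### 2.1 Computational Oracles

**Regression.** Before round $t$ the regression oracle outputs $\hat g_t\in\mathrm{conv}(\mathcal G)$. On every sequence of $T$ examples it guarantees
$$\sum_t\big(\langle a_t,\hat g_t(x_t)\rangle-r_t\big)^2-\inf_{g\in\mathcal G}\sum_t\big(\langle a_t,g(x_t)\rangle-r_t\big)^2\le R. \tag{1}$$

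**Action optimization.** A call $\mathsf{Opt}(\theta)$ in round $t$ returns a maximizer of $\langle a,\theta\rangle$ over $\mathcal A(x_t)$. Ties are broken by a fixed rule.

**Definition 1.** A *$q$-call reduction* is a randomized algorithm that knows $d$, $T$ and $R$. In round $t$ it receives $x_t$ and $\hat g_t(x_t)$, makes at most $q$ adaptive calls to $\mathsf{Opt}$, and plays one of the answers. It then observes $r_t$, and the regression oracle is updated with $(x_t,a_t,r_t)$. It has no other access to $\mathcal G$ or to the action sets.

An *instance* consists of a bandit problem and two valid oracles. Three features of the definition determine the scope of our lower bounds.

- The class $\mathcal G$ is a black box, as it is for SpannerIGW and SpannerGreedy. Methods built for a known class, such as linear Thompson sampling, are outside the model.
- Only returned actions are played, since the learner has no other way to know that an action is available.
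- The cap holds in every round. A bound on the average number of calls is much weaker (see Section 4.3).

### 2.2 Additional Notation

Throughout, $d\ge2$ and $20\le R\le T$. The symbols $O$ and $\Omega$ hide absolute constants, $O_d$ and $\Omega_d$ hide constants depending on $d$, and a tilde hides logarithmic factors. Norms are Euclidean, and $e_1,\dots,e_d$ is the standard basis.

## 3 Warm-Up: Lower Bounds via Hidden Hyperplanes

**Theorem 1.** *Let $1\le q<d$. Every $q$-call reduction has, on some instance,*
$$\mathbf{Reg}=\Omega\big(d^{-5/2}\,T\,(R/T)^{1/(d-q+2)}\big).$$
*If $q\le d/2$ and $T\le2^d$, then $\mathbf{Reg}=\Omega(T/\sqrt d)$ on some instance.*

All our hard instances have noiseless rewards and a two-element class $\mathcal G=\{g^0,g^\star\}$. They use the following *testing oracle* for regression. It predicts $g^0$ until the cumulative square loss of $g^0$ exceeds that of $g^\star$ by more than $R/2$. It then switches to a fresh run of exponential weights over $\mathcal G$.

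Call a round *early* if the switch has not yet happened. Let $\iota_t=\langle a_t,g^\star(x_t)-g^0(x_t)\rangle^2$ be the evidence against $g^0$ collected in round $t$.

**Lemma 1.** *The testing oracle satisfies (1). Consider a random instance of the above form, and $\sigma$-fields $\mathcal F_t$ that determine whether round $t$ is early. Suppose that in early rounds*
$$\mathbb E[\rho_t\mid\mathcal F_t]\ge D\qquad\text{and}\qquad \mathbb E[\iota_t\mid\mathcal F_t]\le\kappa\,\mathbb E[\rho_t\mid\mathcal F_t].$$
*Then $\mathbf{Reg}\ge\min\{TD/2,\ R/(4\kappa)\}$ on some instance.*

The next lemma controls adaptive calls. Let $z$ be uniform on $[-1,1]^n$. Consider a finite labeled action set made of three parts:

- *public* actions, which do not depend on $z$;
- *groups* $1,\dots,n$, where the actions in group $j$ depend only on $z_j$;
- one *needle*, which may depend on all of $z$.

Ties are broken by a fixed order on the labels. In our constructions, needles come after all other actions.

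**Lemma 2.** *Let $0\le k\le n$. Suppose that $\mathbb P(\mathsf{Opt}(\theta)\text{ is the needle}\mid z_J)\le p$ for every $\theta$, every $J\subseteq[n]$ of size $k$, and every value of $z_J$. Consider an algorithm that makes at most $q$ calls and has no other information about $z$. The probability that it receives the needle after seeing actions from at most $k$ groups is at most $q\binom nkp$.*

**Proof sketch for Theorem 1.** Each round has a new context with an independent $z\in[-1,1]^{d-1}$, and
$$\mathcal A=\Big\{\pm\tfrac12(e_j+z_je_d)\Big\}_{j<d}\cup\Big\{\tfrac\varepsilon2e_d\Big\},\qquad g^0=0,\qquad g^\star=\frac{(-z,1)}{\sqrt d}. \tag{2}$$
Only the needle $\frac\varepsilon2e_d$ has nonzero reward. To obtain it, the learner must guess every $z_j$ to accuracy $\varepsilon$. At least $d-q$ coordinates are unseen before the last call, so it succeeds with probability $O_d(\varepsilon^{d-q})$. The regression oracle is then likely to keep predicting zero as long as $T\varepsilon^{d-q+2}\ll R$.

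## 4 The Optimal Exponent for Every Budget

### 4.1 A Lower Bound for $d$ Calls

With $d$ calls the learner can solve instance (2). A second obstruction appears when the prediction is small but nonzero.

**Theorem 2.** *Every $d$-call reduction has $\mathbf{Reg}=\Omega(d^{-13/2}\,T^{3/5}R^{2/5})$ on some instance.*

**Proof sketch.** We ignore normalization for now. Let $z$ be uniform on $[-1,1]^{d-1}$, and set
$$b_0=0,\qquad b_j=-e_j+z_je_d\quad(1\le j<d),\qquad v=\frac1d\sum_{j=0}^{d-1}b_j+\varepsilon e_d,\qquad g^0=\frac\varepsilon2(1,\dots,1,0). \tag{3}$$
A hidden fair coin gives each context one of two types.

- A *genuine* context has actions $b_0,\dots,b_{d-1},\varepsilon v$ and $g^\star=g^0+(z,1)$. Missing $\varepsilon v$ costs at least $\varepsilon^2/2$.
- A *decoy* has actions $b_0,\dots,b_{d-1},v$ and $g^\star=g^0$. Missing $b_0$ costs at least $\varepsilon/4$.

Barring a lucky guess, finding $\varepsilon v$ takes all $d$ calls. On a decoy, the same calls leave the learner without $b_0$. A learner with regret $O(\varepsilon^2)$ per round can therefore complete the search in only an $O(\varepsilon)$ fraction of rounds. Each success gives evidence $\varepsilon^4$, so the prediction is likely to stay wrong while $T\varepsilon^5\ll R$.

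### 4.2 Algorithm and Statistical Guarantees

Fix a round. Write $\hat g=\hat g_t(x_t)$, $w=g^\star(x_t)-\hat g$ and $\hat a=\mathsf{Opt}(\hat g)$. Define
$$\Delta(a)=\langle\hat a-a,\hat g\rangle\ge0,\qquad H=\max_a\{\langle a,w\rangle-\Delta(a)\}\le\|w\|.$$
Thus $\Delta(a)$ is the predicted gap, and $H$ is the amount by which $\hat g$ underestimates the optimal value. An optimal action $a^\star$ satisfies $\langle a^\star,w\rangle=H+\Delta(a^\star)$.

The algorithm has parameters $0<D\le W$. Here $D$ is a target regret per round and $W$ is a bound on $\|w\|$. Put
$$c_0=10^{-d}/20,\qquad \tau=\min\{W,\max\{\|\hat g\|,D\}\}.$$
Let $\mathcal S$ be the set of integer powers of two in $[c_0D,\,2^{d+3}W]$, and let $L=|\mathcal S|$. We use three subroutines.

**$\mathsf{Probe}(V,k,o)$.** The inputs are a subspace $V$, an integer $k\le\dim V$ and a point $o$. Start with $V_1=V$. For $i=1,\dots,k$, draw $s_i$ uniformly from $\mathcal S$ and $\omega_i$ uniformly from the unit sphere of $V_i$, and set
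$$a_i=\mathsf{Opt}(\hat g+s_i\omega_i),\qquad V_{i+1}=V_i\cap(a_i-o)^\perp .$$
Return $a_1,\dots,a_k$. For $k=1$ the output does not depend on $o$.

**$\mathsf{Plane}$.** Choose orthonormal coordinates in which $\hat g$ lies on the first axis. Draw $s$ uniformly from $\mathcal S$ and $\lambda$ uniformly from $[-4W/s,4W/s]$. Return the hyperplane $\{\xi:\xi_1=\lambda\xi_2\}$.

**$\mathsf{IGW}(a_1,\dots,a_k)$.** Let $\bar a$ maximize $\langle\cdot,\hat g\rangle$ over the list, and draw $i$ uniformly from $[k]$. Play $a_i$ with probability $D/(D+\langle\bar a-a_i,\hat g\rangle)$, and otherwise play $\bar a$.

> **Algorithm 1 (CappedIGW).** In each round, build a list as follows and apply $\mathsf{IGW}$ to it. The call for $\hat a$ is made only when $\hat a$ is listed.
>
> - **$q>d$.** List $\hat a$ and $\mathsf{Probe}(\mathbb R^d,d,0)$.
> - **$q=d$.** With probability $D/(2\tau)$, list $\mathsf{Probe}(\mathbb R^d,d,0)$. Otherwise list $\hat a$ and $\mathsf{Probe}(\mathsf{Plane},d-1,\hat a)$.
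> - **$2\le q<d$.** Draw the first scale $s_1$. With probability $\min\{1,D/s_1\}$, list $\mathsf{Probe}(\mathbb R^d,q,0)$ run with this $s_1$. Otherwise list $\hat a$.
> - **$q=1$.** With probability $D/(2\tau)$, list $\mathsf{Probe}(\mathsf{Plane},1,\cdot)$. Otherwise list $\hat a$.

**Theorem 3.** *Let $m^\star=d-q$ for $1\le q<d$, let $m^\star=\frac12$ for $q=d$, and let $m^\star=0$ for $q>d$. With $W=2$ and $D=(R/T)^{1/(m^\star+2)}$, Algorithm 1 is a $q$-call reduction with*
$$\mathbf{Reg}=O_d\big(T\,(R/T)^{1/(m^\star+2)}\log^dT\big).$$

This matches Theorems 1 and 2. For $q>d$ it matches the usual $\Omega(\sqrt{TR})$ lower bound, which holds with two actions and no limit on computation (see Foster and Rakhlin, 2020).

**Proof sketch for Theorem 3.** Call $a$ a *witness* if $|\langle a,w\rangle|\ge c_0(H+\Delta(a))$. Playing a witness exposes enough prediction error to pay for both its gap and the underestimate $H$. To find one, we use the fact that a single call solves a threshold problem for reweighted actions.

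**Lemma 3.** *For $h>0$ and $o\in\mathbb R^d$, let $\psi(a)=(a-o)/(h+\Delta(a))$. If $\max_a\langle\psi(a),\xi\rangle\ge1$, then $a=\mathsf{Opt}(\hat g+\xi)$ satisfies $\langle\psi(a),\xi\rangle\ge1$.*

The call does not depend on $h$, so the analysis may take $h=H$. A probe with a suitable scale and direction either finds a witness or removes one dimension from the search for $w$. The last probe guesses the remaining dimensions. This yields the following guarantee.

**Lemma 4.** *For any $\hat g\in\mathbb R^d$ and any compact action set in the unit ball, the action $a$ played by Algorithm 1 has $\mathbb E\Delta(a)=O_d(D)$. If $\|w\|\le W$ and $H\ge D$, then*
$$\mathbb E\langle a,w\rangle^2=\Omega_d(L^{-d}p_q\,DH),\qquad p_q=\begin{cases}(D/W)^{d-q}&q<d,\\ D/\tau+\tau/W&q=d,\\ 1&q>d.\end{cases}$$

For $q=d$ the worst case is $\|\hat g\|\approx\sqrt{DW}$. This is the size of the prediction in construction (3).

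### 4.2.1 Remark on the constants

Theorem 3 identifies the exponent, but its constant grows at least exponentially with $d$. The next result removes this dependence at the cost of a logarithmic factor in the number of calls.

### 4.3 Computational Efficiency

**Theorem 4.** *There is a reduction with $O(d\log(dT))$ calls and $\mathrm{poly}(d,\log T)$ arithmetic operations per round whose regret is $O(d\log(dT)\sqrt{TR})$.*

Up to a logarithm, this is the regret of SpannerIGW with $\widetilde O(d)$ calls in place of $\widetilde O(d^3)$. By Theorem 2, that number of calls is optimal up to a logarithm.

One can also run this rule with probability $1/(d\log(dT))$ and play $\hat a$ otherwise. By Lemma 5 in the appendix, this gives regret $\widetilde O(d^{3/2}\sqrt{TR})$ with $O(1)$ calls per round *on average*. Theorems 1 and 2 show that the occasional slow rounds cannot be eliminated.

## 5 Fixed Action Sets

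Now suppose that $\mathcal A(x)=\mathcal A$ for all $x$. An *$(N,q)$-reduction* is a $q$-call reduction that may also make $N$ calls before the first round, and may play any action it has ever received. SpannerGreedy has $N=O(d^2\log d)$ and $q=1$.

**Theorem 5.** *Let $d\ge3$ and $q<d$. Set*
$$m=d-\max\{q,2\},\qquad \zeta=3+\frac4m+\frac4{d-1},\qquad X=\frac{T}{R\,(N+dT)^{4/(d-1)}}.$$
*Every $(N,q)$-reduction has, on some instance with i.i.d. contexts,*
$$\mathbf{Reg}=\Omega\big(d^{-6}\sqrt{TR}\,\min\{X^{1/2},X^{1/(2\zeta)}\}\big).$$

**Corollary 1.** *If $q\le d/2$ and $N,T\le2^d$, then every $(N,q)$-reduction has $\mathbf{Reg}=\Omega(d^{-6}T^{2/3}R^{1/3})$ on some instance.*

**Proof sketch for Theorem 5.** We attach a small cluster of actions, with its own hidden hyperplane and needle, to each point of a packing of the sphere. A context selects one cluster. Each call depends on at most $5^d$ clusters, so the current cluster has rarely been examined before. The learner can expose the prediction error by playing in other clusters, but this is expensive, and the resulting tradeoff gives $T^{2/3}$.

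The bound can be escaped with either $d$ calls or enough preprocessing.

**Theorem 6.**

*(a) There is an $(O(d^2\log d),\,d)$-reduction with regret $O_d(\sqrt{TR}\log^dT)$.*

*(b) For each $\delta\in(0,\frac12]$, there is an $(N,0)$-reduction with $N=O_d(\delta^{-(d-1)/2}\log\frac1\delta)$ and regret $\delta T+O(d\log(dT)\sqrt{TR})$.*

**Corollary 2.** *Fix $d$, $q$, $R$ and $\nu\ge1$, and let $N=\lceil T^\nu\rceil$. Regret $T^{1/2+o(1)}$ is attainable by $(N,q)$-reductions if and only if $q\ge d$ or $\nu\ge(d-1)/4$.*

In this range, reaching square-root regret with $d-1$ calls per round requires the same preprocessing exponent as reaching it with none.

## 6 Additional Related Work

**Reductions to regression.** Inverse gap weighting is due to Abe and Long (1999). Our regret decomposition follows Foster and Rakhlin (2020) and Foster et al. (2021). Foster et al. (2020) and Xu and Zeevi (2020) obtain square-root regret for linearly structured actions using stronger access to the action set. Zhu et al. (2022) is the closest work. The idea of querying perturbations of $\hat g$ on a geometric grid of scales comes from their IGW-ArgMax routine. We know of no earlier lower bound on calls per round in their model.

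**Oracle budgets in online learning.** Ito et al. (2019) reduce the total number of calls in non-contextual linear bandits. Sinha (2026) and Aggarwal (2026) prove lower bounds under per-round caps for online convex optimization. They likewise limit the learner to points it can certify as feasible. Their results concern full information and dimensions that grow with $T$, where the exponent is $3/4$ for every constant cap.

**Geometric tools.** Optimizing orthogonally to earlier answers is the method of Betke and Henk (1993), and it also initializes the spanner algorithm of Awerbuch and Kleinberg (2008). Lemma 3 is the standard linearization of a ratio (Dinkelbach, 1967). Hiding a spike from an oracle is a classical device in convex geometry (see Brieden et al., 2001). The proof of Theorem 4 borrows the anti-concentration and determinant arguments of linear Thompson sampling (Agrawal and Goyal, 2013). Theorem 6(b) is an oracle implementation of the polytope approximation of Dudley (1974) and Bronshtein and Ivanov (1975).

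## 7 Discussion

We have determined the regret exponent of black-box reductions for every cap on optimization calls, and the thresholds for square-root regret with a fixed action set. Two gaps remain.

- **Dependence on dimension near the threshold.** Do $O(d)$ calls per round give regret $\mathrm{poly}(d,\log T)\sqrt{TR}$?
- **Intermediate preprocessing budgets.** For $q\le d/2$ and $N=T^\nu$ with $\nu\ge1$, our lower bound on the exponent is $\frac23-O(\nu/d)$. We have not determined the exact exponent when $q<d$ and $\nu<(d-1)/4$.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- V. Aggarwal. Sharp oracle–regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
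- U. Betke and M. Henk. Approximating the volume of convex bodies. Discrete Comput. Geom., 1993.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.
- E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J., 1975.
- S. Bubeck. Convex optimization: algorithms and complexity. Found. Trends Mach. Learn., 2015.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- W. Dinkelbach. On nonlinear fractional programming. Management Science, 1967.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
- D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv, 2021.
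- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- S. Ito et al. Oracle-efficient algorithms for online linear optimization with bandit feedback. NeurIPS, 2019.
- M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: a new optimism principle for contextual bandits. arXiv, 2020.
- Y. Zhu, D. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: made practical. ICML, 2022.

## A Proofs and Supporting Results from Section 3

### A.1 Supporting Results

**Proof of Lemma 1.** Up to the switch, the oracle has regret zero against $g^0$. It has regret at most $R/2+4$ against $g^\star$, because each loss is at most $4$.

For predictions and outcomes in $[-1,1]$, the square loss is $\frac18$-exp-concave. Exponential weights over two functions therefore has regret at most $8\ln2<6$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). The total is at most $R/2+10\le R$.

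Let $\rho$ be the regret averaged over the random instance. Rewards are noiseless, so a switch requires $\sum_{t\text{ early}}\iota_t>R/2$. This sum has expectation at most $\kappa\rho$. If $\rho\le R/(4\kappa)$, Markov's inequality shows that a switch occurs with probability at most $\frac12$. Each round is then early with probability at least $\frac12$, so $\rho\ge TD/2$. Finally, some instance has regret at least $\rho$. ∎

**Proof of Lemma 2.** Fix the algorithm's randomness. For each $J$ of size $k$, run it against the oracle for the subset consisting of the public actions and the groups in $J$. If this subset is empty, stop at the first query. The resulting queries $\theta^J_1,\theta^J_2,\dots$ are functions of $z_J$. Hence the true oracle answers $\theta_i^J$ with the needle with probability at most $p$.

Suppose the event in the lemma occurs. Let $i$ be the first call that returns the needle, and choose $J$ to contain all groups seen before it. Every earlier answer lies in the subset for $J$, so the restricted oracle gives the same answers. The $i$th true query is therefore $\theta_i^J$. A union bound over $i$ and $J$ completes the proof. ∎

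### A.2 Proof of Theorem 1

Let $x_t=t$, and use (2) with an independent uniform $z$ for each context. Put
$$m=d-q,\qquad K=q\binom{d-1}m,\qquad y=(R/T)^{1/(m+2)},\qquad \varepsilon=(2K)^{-1/m}y.$$
Let $\mathcal F_t$ be generated by the learner's randomness and the vectors $z$ of earlier contexts. Consider an early round and condition on $\mathcal F_t$. The prediction is $0$, so it reveals nothing about the current $z$.

If $\mathsf{Opt}(\theta)$ is the needle, then $\varepsilon\theta_d>|\theta_j+z_j\theta_d|$ for all $j<d$. So $\theta_d>0$, and each $z_j$ lies in an interval of length $2\varepsilon$ determined by $\theta$. At most $q-1$ groups are seen before any call. Lemma 2 with $n=d-1$, $k=q-1$ and $p=\varepsilon^m$ shows that the needle is found with probability at most $K\varepsilon^m=y^m/2\le\frac12$.

The needle has reward $D_0=\varepsilon/(2\sqrt d)\le y/2$, and all other actions have reward zero. Thus $\mathbb E\rho_t\ge D_0/2$ and $\mathbb E\iota_t\le y^mD_0^2/2$. Lemma 1 applies with $D=D_0/2$ and $\kappa=y^mD_0$. Since $R/(4\kappa)\ge Ty/2\ge TD_0/4$, it gives
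$$\mathbf{Reg}\ge\frac{TD_0}4=\frac{Ty}{8\sqrt d\,(2K)^{1/m}}.$$
We have $(2K)^{1/m}\le(2d)^{1/m}\,ed/m$. This is $O(d^2)$ in general and $O(1)$ when $m\ge d/2$. If $m\ge d/2$ and $T\le2^d$, then also $y\ge\frac14$. ∎

## B Proofs and Supporting Results from Section 4

### B.1 Proof of Theorem 2

Let $x_t=t$, and use (3) with $\varepsilon=(R/T)^{1/5}/(4d^3)$. Draw the type and the vector $z$ independently for each context. Let $\mathcal F_t$ be generated by the learner's randomness and the draws for earlier contexts. We work in an early round, conditionally on $\mathcal F_t$.

*Rewards.* We have $\langle b_j,g^0\rangle=-\varepsilon/2$ for $j\ge1$, and $\langle v,g^0\rangle\in[-\varepsilon/2,-\varepsilon/4]$. Also $\langle b_j,(z,1)\rangle=0$ and $\langle v,(z,1)\rangle=\varepsilon$. This gives the following.

- In a genuine context, the needle $\varepsilon v$ has $\iota_t=\varepsilon^4$. Every other action has $\iota_t=0$ and $\rho_t\ge\varepsilon^2/2$.
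- In a decoy, $\iota_t=0$, and every action except $b_0$ has $\rho_t\ge\varepsilon/4$.

*Coupling.* Run the round on both types with the same $z$ and the same learner randomness. For a query $\theta$, write $\beta_j=\langle b_j,\theta\rangle$, so that $\beta_0=0$.

If the genuine oracle returns its needle, then $\varepsilon\langle v,\theta\rangle>\max_j\beta_j\ge0$. In that case the decoy oracle returns $v$. Hence whenever the decoy oracle does not return $v$, both oracles return the same $b_j$. The two runs therefore agree until the decoy run receives $v$. In particular, the genuine run finds its needle only if the decoy run finds $v$.

*Finding $v$.* If the decoy oracle returns $v$, then $\frac1d\sum_j\beta_j+\varepsilon\theta_d>\max_j\beta_j$. So $\theta_d>0$, and any two of the $\beta_j$ differ by less than $d\varepsilon\theta_d$. Comparing with $\beta_0$ gives $|z_j-\theta_j/\theta_d|<d\varepsilon$ for all $j\ge1$.

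Apply Lemma 2 with $b_0$ public, $n=d-1$, $k=d-2$ and $p=d\varepsilon$. The decoy run finds $v$ before seeing all of $b_1,\dots,b_{d-1}$ with probability at most $d^3\varepsilon$. If it finds $v$ after seeing all of them, then its $d$ answers do not include $b_0$, and it suffers regret at least $\varepsilon/4$.

*Conclusion.* Let $\bar\rho=\mathbb E\rho_t$. Let $\pi$ be the probability that the context is genuine and its needle is played. We have shown that
$$\pi\le\frac{d^3\varepsilon}2+\frac{4\bar\rho}\varepsilon,\qquad \bar\rho\ge\Big(\frac12-\pi\Big)\frac{\varepsilon^2}2.$$
If $\pi\le\frac14$, the second inequality gives $\bar\rho\ge\varepsilon^2/8$. Otherwise the first gives $\bar\rho\ge\varepsilon/32\ge\varepsilon^2/8$, because $d^3\varepsilon\le\frac14$. Consequently
$$\mathbb E\iota_t=\pi\varepsilon^4\le\tfrac12d^3\varepsilon^5+4\varepsilon^3\bar\rho\le5d^3\varepsilon^3\bar\rho.$$

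To meet the norm constraints, divide the actions by $2$ and the parameters by $2\sqrt d$. This multiplies rewards by $\sigma=1/(4\sqrt d)$. Lemma 1 then applies with $D=\sigma\varepsilon^2/8$ and $\kappa=5\sigma d^3\varepsilon^3\le(R/T)^{3/5}$. Both terms in its conclusion are $\Omega(d^{-13/2}T^{3/5}R^{2/5})$. ∎

### B.2 Supporting Results

**Proof of Lemma 3.** The inequality $\langle\psi(a),\xi\rangle\ge1$ is equivalent to
$$\langle a,\hat g+\xi\rangle\ge h+\langle o,\xi\rangle+\langle\hat a,\hat g\rangle.$$
The right side does not depend on $a$, and the oracle maximizes the left side. ∎

**Lemma 5.** *Let $p\in(0,1]$. Suppose that in every round, conditionally on the past and the context, $\mathbb E\Delta(a_t)\le BD$. Suppose also that $\mathbb E\langle a_t,w\rangle^2\ge pDH$ whenever $H\ge D$. Then*
$$\mathbf{Reg}\le(B+2)TD+\frac{2R}{pD}.$$

*Proof.* The regret of an action $a$ equals $H+\Delta(a)-\langle a,w\rangle$. Let $I_t$ be the conditional expectation of $\langle a_t,w\rangle^2$. By hypothesis $H\le D+I_t/(pD)$, and by the AM–GM inequality $-\mathbb E\langle a_t,w\rangle\le D+I_t/(4D)$. Taking expectations in (1) with comparator $g^\star$ gives $\mathbb E\sum_tI_t\le R$. Summing over rounds proves the claim. ∎

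**Lemma 6.** *For every $h\ge D$, the action $a$ played by $\mathsf{IGW}(a_1,\dots,a_k)$ satisfies*
$$\mathbb E\Delta(a)\le\min_i\Delta(a_i)+D,\qquad \mathbb E\langle a,w\rangle^2\ge\frac{Dh}k\sum_{i=1}^k\Big(\frac{\langle a_i,w\rangle}{h+\Delta(a_i)}\Big)^2.$$

*Proof.* Let $\gamma_i=\Delta(a_i)-\Delta(\bar a)\in[0,\Delta(a_i)]$. Given the index $i$, the expected gap is $\Delta(\bar a)+D\gamma_i/(D+\gamma_i)$, which proves the first bound. Index $i$ is drawn and accepted with probability at least $\frac1k\cdot\frac D{D+\Delta(a_i)}$. The second bound follows from $(h+\Delta)^2\ge h(D+\Delta)$. ∎

**Lemma 7.** *Let $\psi$ be as in Lemma 3. Let $V$ be a subspace of dimension $n\ge k\ge1$ with orthogonal projection $\Pi$, and put $\mu=\max_a\|\Pi\psi(a)\|$. Let $u\in V$ satisfy $\max_a\langle\psi(a),u\rangle\ge1$, so that $\mu\|u\|\ge1$. Suppose that $\mathcal S$ contains all powers of two in $[2/\mu,\,2^{k+1}\|u\|]$.*

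*Then, with probability $\Omega_d\big(L^{-k}(\mu\|u\|)^{-(n-k)}\big)$, $\mathsf{Probe}(V,k,o)$ returns some $a_i$ with $|\langle\psi(a_i),u\rangle|\ge10^{-k}$. For $k\ge2$, the same bound holds for the intersection of this event with $\{s_1\le4/\mu\}$.*

*Proof.* We use induction on $k$.

Let $k=1$. With probability $\Omega_d(L^{-1}(\mu\|u\|)^{-(n-1)})$, we have both
$$\alpha:=\frac{s_1}{\|u\|}\in[2,4]\qquad\text{and}\qquad\Big\|\omega_1-\frac u{\|u\|}\Big\|\le\frac1{8\mu\|u\|}.$$
On this event $|\langle\psi(a),s_1\omega_1-\alpha u\rangle|\le\frac12$ for all $a$. So $\max_a\langle\psi(a),s_1\omega_1\rangle\ge1$, and Lemma 3 gives $\langle\psi(a_1),s_1\omega_1\rangle\ge1$. Hence $\langle\psi(a_1),u\rangle\ge1/(2\alpha)\ge\frac18$.

Let $k\ge2$, and let $a^\circ$ attain the maximum defining $\mu$. With probability $\Omega_d(1/L)$, we have $s_1\in[2/\mu,4/\mu]$ and $\langle\psi(a^\circ),\omega_1\rangle\ge\mu/2$. Condition on such a draw. By Lemma 3, the vector $b=\Pi\psi(a_1)$ has $\|b\|\ge1/s_1\ge\mu/4$. In particular, $V_2=V\cap b^\perp$ has dimension $n-1$.

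If $|\langle b,u\rangle|\ge10^{-k}$, we are done. Otherwise let $u'$ be the projection of $u$ onto $V_2$. Then $\|u-u'\|\le4\cdot10^{-k}/\mu$, so
$$|\langle\psi(a),u-u'\rangle|\le4\cdot10^{-k}\qquad\text{for all }a. \tag{4}$$
It follows that $\max_a\langle\psi(a),2u'\rangle\ge1$. The value of $\mu$ for $V_2$ is no larger than for $V$, and $\|2u'\|\le2\|u\|$. So the induction hypothesis applies to $(V_2,k-1,2u')$.

With conditional probability $\Omega_d(L^{-(k-1)}(\mu\|u\|)^{-(n-k)})$, some later answer therefore has $|\langle\psi(a_i),u'\rangle|\ge5\cdot10^{-k}$. By (4), it has $|\langle\psi(a_i),u\rangle|\ge10^{-k}$. ∎

**Lemma 8.** *Suppose that $\|w\|\le W$, that $H\ge D$, and that $\hat a$ is not a witness. For $1\le k\le d-1$, $\mathsf{Probe}(\mathsf{Plane},k,\hat a)$ returns a witness with probability*
$$\Omega_d\big(L^{-(k+1)}\,(\tau/W)\,(D/W)^{d-1-k}\big).$$

*Proof.* Let $\psi(a)=(a-\hat a)/(H+\Delta(a))$, and use the coordinates chosen by $\mathsf{Plane}$. We have $\|\psi(a)\|\le2/D$ and $|\langle\psi(a),\hat g\rangle|\le1$. So the first two coordinates of $\psi(a)$ are at most $2/\tau$ and $2/D$ in absolute value.

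Obtain $w_2'$ by moving $w_2$ a distance $c_0D$ away from zero, so that $c_0D\le|w_2'|\le2W$. With probability at least $1/L$, $\mathsf{Plane}$ draws $s\in[|w_2'|,2|w_2'|]$. Given this, $w_1'=\lambda w_2'$ is uniform on a symmetric interval whose half-length lies in $[2W,4W]$. Hence $|w_1'-w_1|\le c_0\tau$ with probability at least $c_0\tau/(4W)$.

On this event, $w'=(w_1',w_2',w_3,\dots,w_d)$ lies in the hyperplane and has norm at most $2W$. It also satisfies $|\langle\psi(a),w'-w\rangle|\le4c_0$ for all $a$. Since $|\langle\hat a,w\rangle|<c_0H$, we obtain
$$\Big|\langle\psi(a),w'\rangle-\frac{\langle a,w\rangle}{H+\Delta(a)}\Big|\le5c_0\qquad\text{for all }a. \tag{5}$$
Taking $a=a^\star$ shows that $\langle\psi(a^\star),2w'\rangle\ge1$.

Apply Lemma 7 with $u=2w'$ and $n=d-1$. Here $\mu\le2/D$ and $\|u\|\le4W$, so $\mathcal S$ contains the required scales. With probability $\Omega_d(L^{-k}(D/W)^{d-1-k})$, some answer has $|\langle\psi(a_i),w'\rangle|\ge10^{-d}/2=10c_0$. By (5), it is a witness. ∎

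**Proof of Lemma 4.** *Predicted gap.* If $a=\mathsf{Opt}(\hat g+\xi)$, then $\Delta(a)\le\langle a-\hat a,\xi\rangle\le2\|\xi\|$. Every action also has $\Delta(a)\le2\|\hat g\|$. Hence every answer of $\mathsf{Probe}$ has $\Delta\le2^{d+4}\tau$, and the first answer has $\Delta\le2s_1$.

For $q\in\{1,d\}$, the list omits $\hat a$ with probability at most $D/(2\tau)$. For $2\le q<d$, given $s_1$, it omits $\hat a$ with probability at most $D/s_1$. For $q>d$ it always contains $\hat a$. In all cases the smallest gap in the list has expectation $O_d(D)$, and Lemma 6 gives $\mathbb E\Delta(a)=O_d(D)$.

*Prediction error.* By Lemma 6 with $h=H$, it suffices to show that the list contains a witness with probability $\Omega_d(L^{-d}p_q)$.

To analyze $\mathsf{Probe}(\mathbb R^d,k,0)$, apply Lemma 7 with $\psi(a)=a/(H+\Delta(a))$ and $u=w$. The hypotheses hold because $\langle\psi(a^\star),w\rangle=1$, $\mu\le1/D$ and $\|w\|\le W$. This probe thus finds a witness with probability $\Omega_d(L^{-k}(\mu W)^{-(d-k)})$. In the four cases below we suppress factors $\Omega_d(L^{-d})$.

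- For $q>d$, take $k=d$ to get probability $1$.
- For $2\le q<d$, Lemma 7 lets us also require $s_1\le4/\mu$. Such a scale is accepted with probability at least $D\mu/4$. The probability is therefore at least
$$D\mu\,(\mu W)^{-(d-q)}=(D/W)(\mu W)^{-(d-q-1)}\ge(D/W)^{d-q}.$$
- For $q=d$, the first branch contributes $D/\tau$. The second branch has probability at least $\frac12$. In it, either $\hat a$ is a witness, or Lemma 8 with $k=d-1$ contributes $\tau/W$.
- For $q=1$, if $\hat a$ is a witness, then it is listed with probability at least $\frac12$. Otherwise Lemma 8 with $k=1$ gives $(D/\tau)(\tau/W)(D/W)^{d-2}=(D/W)^{d-1}$. ∎

### B.3 Proof of Theorem 3

Every branch of Algorithm 1 makes at most $q$ calls. We have $\|w\|\le2=W$ and $L=O_d(\log T)$. Since $D/\tau+\tau/2\ge\sqrt D$, we have $p_q=\Omega_d(D^{m^\star})$ in all cases. Lemmas 4 and 5 give
$$\mathbf{Reg}=O_d\big(TD+R\,D^{-(m^\star+1)}\log^dT\big).$$
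The choice of $D$ makes $RD^{-(m^\star+1)}=TD$. ∎

### B.4 Proof of Theorem 4

Let $\ell=\log(dT)$ and $D=d\ell\sqrt{R/T}\ge T^{-1/2}$. We may assume $D\le1$, since otherwise the trivial bound $2T$ suffices. Choose an integer $n=O(d\ell)$ with $d\log_2(1+32nT)\le n/22$.

*Algorithm.* In each round, compute $\hat a$ and draw $h$ uniformly from $\{D,2D,4D,\dots\}\cap(0,2]$. Let $\psi(a)=a/(h+\Delta(a))$ and $\Sigma_0=I/(32d)$. For $i=1,\dots,n$, draw $\sigma_i$ uniformly from $\{\pm1\}^d$ and set
$$\xi_i=\Sigma_{i-1}^{-1/2}\sigma_i/\sqrt d,\qquad a_i=\mathsf{Opt}(\hat g+\xi_i),\qquad \Sigma_i=\Sigma_{i-1}+\psi(a_i)\psi(a_i)^\top.$$
Then play $\mathsf{IGW}(\hat a,a_1,\dots,a_n)$. Any $F$ with $FF^\top=\Sigma_{i-1}^{-1}$, such as a Cholesky factor, may replace the matrix square root.

*Analysis.* Suppose $H\ge D$. With probability $\Omega(1/\ell)$ we have $h\le H<2h$, and we condition on this event. Then $\psi^\star=\psi(a^\star)$ satisfies $\langle\psi^\star,w\rangle\ge1$.

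Call step $i$ *open* if $\psi^{\star\top}\Sigma_{i-1}^{-1}\psi^\star>4d$. For any vector $x$, we have $\mathbb E\langle x,\sigma_i\rangle^4\le3\|x\|^4$. The Paley–Zygmund inequality and symmetry give
$$\mathbb P\big(\langle x,\sigma_i\rangle\ge\|x\|/2\big)\ge\tfrac3{32}>\tfrac1{11}.$$
So in an open step, $\langle\psi^\star,\xi_i\rangle\ge1$ with conditional probability at least $\frac1{11}$. Lemma 3 then gives $\langle\psi(a_i),\xi_i\rangle\ge1$. Since $\xi_i^\top\Sigma_{i-1}\xi_i=1$, this implies $\psi(a_i)^\top\Sigma_{i-1}^{-1}\psi(a_i)\ge1$, and hence $\det\Sigma_i\ge2\det\Sigma_{i-1}$.

We have $\|\psi(a)\|^2\le T$, so bounding the trace gives $\det\Sigma_n/\det\Sigma_0\le(1+32nT)^d$. There are thus at most $n/22$ doublings, and the expected number of open steps is at most $n/2$.

If $\psi^{\star\top}\Sigma_n^{-1}\psi^\star>4d$, then all $n$ steps are open. So with probability at least $\frac12$ we have $\psi^{\star\top}\Sigma_n^{-1}\psi^\star\le4d$. In that case Cauchy–Schwarz gives $w^\top\Sigma_nw\ge1/(4d)$. Since $w^\top\Sigma_0w\le1/(8d)$, it follows that $\sum_i\langle\psi(a_i),w\rangle^2\ge1/(8d)$.

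By Lemma 6, the hypotheses of Lemma 5 hold with $B=1$ and $p=\Omega(1/(dn\ell))=\Omega(1/(d\ell)^2)$. The regret is $O(TD+d^2\ell^2R/D)=O(d\ell\sqrt{TR})$. ∎

## C Proofs and Supporting Results from Section 5

### C.1 Proof of Theorem 5

Extra calls can only help, so assume $q\ge2$. Put $n=d-1$ and $Q=N+dT$, and set
$$p=\min\{1,X^{-1/\zeta}\},\qquad \varepsilon=\frac{p^{1/m}}{4d^3},\qquad s=\frac{(p/Q)^{1/n}}{25},\qquad \eta=ps\varepsilon.$$

*The action set.* Let $u_1,\dots,u_M$ be a maximal set of unit vectors at pairwise distance at least $s$. The caps of Euclidean radius $s$ around them cover the sphere. Each cap has normalized measure at most $s^n$, because its convex hull lies in a ball of radius $s$. Hence $M\ge s^{-n}$.

For each $i$, fix a unit vector $f_i\perp u_i$. Also fix unit vectors $y_{i1},\dots,y_{in}$ that form a regular simplex centered at zero in $\{u_i,f_i\}^\perp$. Draw independent uniform vectors $z_i\in[-1,1]^n$, and let $\bar z_i$ be the mean of the coordinates of $z_i$. Cluster $i$ consists of the actions
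$$b_{ij}=u_i+\frac s8(y_{ij}+z_{ij}f_i)\quad(j\in[n]),\qquad v_i=\frac1n\sum_jb_{ij}+\frac{s\varepsilon}8f_i,$$
where $v_i$ is its needle. The action set is the union of the clusters.

Each action $a$ in cluster $k$ differs from $u_k$ by a vector orthogonal to $u_k$ of norm at most $s/4$. So for a unit vector $\theta$ with $\ell=\|\theta-u_k\|$,
$$\big|\langle a,\theta\rangle-(1-\ell^2/2)\big|\le s\ell/4. \tag{6}$$

*The rewards.* Contexts are i.i.d. uniform on $[M]$. Let
$$w_i=f_i-\frac s8\bar z_iu_i-\frac{n-1}n\sum_jz_{ij}y_{ij},\qquad g^0(i)=u_i,\qquad g^\star(i)=u_i+\eta w_i.$$
Distinct vertices of the simplex have inner product $-1/(n-1)$. It follows that $\langle b_{ij},w_i\rangle=0$ and $\langle v_i,w_i\rangle=s\varepsilon/8$. Also $\|w_i\|\le d$.

Let $D_0=\eta s\varepsilon/8$. In context $i$, each $b_{ij}$ has reward $1$ and $\iota_t=0$. The needle $v_i$ has reward $1+D_0$ and $\iota_t=D_0^2$.

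Now let $a$ belong to another cluster $k$, with $\ell=\|u_i-u_k\|\ge s$. By (6), $\langle a,u_i\rangle\le1-\ell^2/4$. Moreover, since $\eta\le s/(16d)$,
$$|\langle a,\eta w_i\rangle|=\eta|\langle a-b_{i1},w_i\rangle|\le2d\eta\ell\le\ell^2/8.$$
Playing $a$ therefore gives
$$\rho_t\ge D_0+\ell^2/8,\qquad \iota_t\le4d^2\eta^2\ell^2\le32d^2\eta^2\rho_t. \tag{7}$$

*Each call depends on few clusters.* Let $\theta$ be a unit vector. Some $u_k$ is within distance $s$ of it, so by (6) the maximum value is at least $1-3s^2/4$. Actions in clusters with $\|u_k-\theta\|\ge2s$ have value at most $1-3s^2/2$, whatever the vectors $z_k$ are.

Say that a query $\theta\ne0$ *touches* the clusters whose centers are within $2s$ of $\theta/\|\theta\|$. Its answer lies in these clusters and is determined by them. By comparing volumes, there are at most $5^d$ of them. The query $\theta=0$ touches the cluster of the first label, and context $i$ touches cluster $i$. At most $5^dQ$ clusters are ever touched.

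Let $\mathcal F_t$ be generated by the learner's randomness, the earlier contexts, and the vectors $z_k$ of the clusters touched before round $t$. These determine the whole history. Each touched cluster is selected using only data already exposed or an independent context. Hence, given $\mathcal F_t$, the vectors $z_k$ of untouched clusters are still independent and uniform. The cluster of $x_t$ has already been touched with probability at most
$$5^dQs^n=5^{2-d}p\le p/4.$$

*Finding the needle of an untouched cluster.* Suppose round $t$ is early and $x_t=i$ is untouched, so $v_i$ has not been returned before. Condition also on all $z_k$ with $k\ne i$, and regard the other clusters as public.

For a query $\theta$, let $\beta_j=\langle b_{ij},\theta\rangle$ and $\sigma=\frac s8\langle f_i,\theta\rangle$. If $v_i$ is returned, then $\frac1n\sum_j\beta_j+\varepsilon\sigma>\max_j\beta_j$. So $\sigma>0$, and any two of the $\beta_j$ differ by less than $n\varepsilon\sigma$. Each $\beta_j$ equals $\sigma z_{ij}$ plus a term that does not depend on $z_i$. Thus, once one coordinate of $z_i$ is fixed, every other coordinate must lie in a given interval of length $2n\varepsilon$.

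Apply Lemma 2 with $k=q-1\ge1$, so that $n-k=m$. The needle $v_i$ is found with probability at most
$$q\binom nm(n\varepsilon)^m\le(d^3\varepsilon)^m\le p/4.$$

*Conclusion.* In an early round, $v_{x_t}$ is played with conditional probability at most $p/2$. Let $\Lambda=s^2\varepsilon^2$, so that $D_0=p\Lambda/8$ and $\eta^2=p^2\Lambda$. Using (7), and conditionally on $\mathcal F_t$,
$$\mathbb E\rho_t\ge D_0/2,\qquad \mathbb E\iota_t\le\tfrac12pD_0^2+32d^2\eta^2\,\mathbb E\rho_t\le33d^2p^2\Lambda\,\mathbb E\rho_t.$$
Halving all actions and parameters puts them in the unit ball and changes only absolute constants. Lemma 1 gives
$$\mathbf{Reg}=\Omega\big(\min\{Tp\Lambda,\ R/(d^2p^2\Lambda)\}\big).$$

Write $\Lambda=10^{-4}d^{-6}\Lambda_0$, where $\Lambda_0=p^{2/m+2/n}Q^{-2/n}$. Our choice of $p$ gives $p^3\Lambda_0^2=p^\zeta Q^{-4/n}\le R/T$, so the first term is the smaller one. Finally,
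$$Tp\Lambda_0=\sqrt{TRX}\;p^{(\zeta-1)/2}=\sqrt{TR}\,\min\{X^{1/2},X^{1/(2\zeta)}\}.\qquad∎$$

### C.2 Proof of Theorem 6

**(a)** Awerbuch and Kleinberg (2008) show that $O(d^2\log d)$ calls find $d$ actions such that every action is a linear combination of them with coefficients in $[-2,2]$. Change coordinates so that these actions are $e_j/(2\sqrt d)$, and transform the parameters so that inner products are preserved. The action set still lies in the unit ball, and $\|\hat g\|\le2d$.

Let $D=\sqrt{R/T}$. In each round set $W=\max\{\|\hat g\|,D\}$. With probability $D/(2W)$, play a uniformly random one of the $d$ actions. Otherwise run Algorithm 1 with $q=d$ and this $W$. Then $\tau=W$ and $L=O_d(\log T)$.

All gaps are at most $2W$, so Lemma 4 gives $\mathbb E\Delta(a)=O_d(D)$. Suppose that $H\ge D$. If $\|w\|\le W$, Lemma 4 gives $\mathbb E\langle a,w\rangle^2=\Omega_d(L^{-d}DH)$. If $\|w\|>W$, the first branch gives
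$$\mathbb E\langle a,w\rangle^2\ge\frac D{2W}\cdot\frac{\|w\|^2}{4d^2}\ge\frac{DH}{8d^2}.$$
Lemma 5 completes the proof.

**(b)** Let $Y$ be a $\sqrt\delta$-net of the sphere of radius $3$, with $|Y|=O_d(\delta^{-(d-1)/2})$. For $y\in Y$ and a compact convex set $K$ in the unit ball, define
$$\Psi_{K,y}(\theta)=\max_{a\in K}\langle a-y,\theta\rangle+\tfrac12\|\theta\|^2.$$
Its minimum is $-\frac12\mathrm{dist}(y,K)^2$, and is attained in the ball of radius $4$. For $K=\mathrm{conv}(\mathcal A)$, one call to $\mathsf{Opt}$ gives its value and a subgradient.

We use the center-of-gravity method. For a convex function with values in $[-B,B]$ on a convex body in $\mathbb R^d$, the best of its first $k$ query points is within $2B(1-1/e)^{k/d}$ of the minimum (Bubeck, 2015, Theorem 2.1). Run it on each $\Psi_{K,y}$, over the ball of radius $4$, to accuracy $\delta$. This takes $O_d(\log\frac1\delta)$ calls for each $y$.

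Let $S$ be the set of all answers, and let $K'=\mathrm{conv}(S)$. The observed values and subgradients are also valid for $\Psi_{K',y}$, so the method's guarantee applies to that function too. Hence $\min\Psi_{K',y}\ge\min\Psi_{K,y}-\delta$, that is,
$$\mathrm{dist}(y,K')^2\le\mathrm{dist}(y,K)^2+2\delta.$$

Fix a unit vector $\theta$ and an action $a\in\mathcal A$. Choose $\lambda\ge2$ with $\|a+\lambda\theta\|=3$, and choose $y\in Y$ within $\sqrt\delta$ of $a+\lambda\theta$. Let $b$ be the point of $K'$ nearest to $y$. Expanding $\|y-b\|^2\le\|y-a\|^2+2\delta$ gives
$$2\lambda\langle\theta,a-b\rangle\le2\delta+2\sqrt\delta\,\|a-b\|-\|a-b\|^2\le3\delta.$$
So $S$ contains a $\delta$-optimal action for every parameter in the unit ball. Now run the algorithm of Theorem 4 on the stored set $S$. This needs no further calls to $\mathsf{Opt}$, and the restriction to $S$ adds at most $\delta T$ to the regret. ∎

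### C.3 Proofs of the Corollaries

**Corollary 1.** Since $20\le T\le2^d$, we have $d\ge5$. Hence $m\ge d/2$ and $1/(2\zeta)=\frac16-O(1/d)$. Also $(N+dT)^{4/(d-1)}=O(1)$, so $X=\Omega(T/R)$. Because $1\le T/R\le2^d$, the minimum in Theorem 5 is $\Omega((T/R)^{1/6})$. ∎

**Corollary 2.** If $q\ge d$, use Theorem 6(a). If $\nu\ge(d-1)/4$, use Theorem 6(b) with $\delta=T^{-1/2}\log^3T$, which fits the preprocessing budget for large $T$. Otherwise $q<d$ and $1\le\nu<(d-1)/4$. Theorem 5 then gives regret $\Omega_d(T^\beta)$ with
$$\beta=\frac12+\frac1{2\zeta}\Big(1-\frac{4\nu}{d-1}\Big)>\frac12.\qquad∎$$
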